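# Limited memory algorithms attaining the perturbation-robust conjugate gradient rate on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Rounding errors destroy the orthogonality of the gradients in the conjugate gradient (CG) method and delay its convergence. The standard remedies store one vector per iteration or per outlying eigenvalue. We show that, for strictly convex quadratics in $n$ variables, a constant number of $n$-vectors suffices, together with about $k^2$ further numbers, where $k$ is the iteration count to be matched.

Suppose that $k$ exact CG steps reduce the error by a factor $\rho\le1/2$ for every Hessian within distance $\eta$ of the given one. Let $L\approx\ln(n\kappa/\eta)$, where $\kappa$ bounds the condition number. We give a randomized algorithm that works with $L^{O(1)}+O(\ln(1/\varepsilon))$ bits. After a setup of $kL^{O(1)}$ matrix-vector products, it reaches accuracy $\varepsilon$ with $(1+1/L)\,k\,(\ln(1/\varepsilon)+L^{O(1)})/\ln(1/\rho)$ products. No separation of the eigenvalues is assumed. A second algorithm is deterministic and needs no extended precision for its vectors. In reproducible arithmetic it returns the $k$th exact CG iterate of a nearby problem, up to roundoff, after $O(k^2\ln n)$ products.

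**Keywords** Conjugate gradient algorithm · Limited memory · Loss of orthogonality · Deflation · Backward stability

**Mathematics Subject Classification** 90C06 · 65F10 · 65G50 · 65Y20

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx, \tag{1}$$

where $A$ is symmetric with eigenvalues $1/\kappa\le\lambda_1\le\dots\le\lambda_n\le1$.

The matrix is accessed only through *products*, which play the role of gradient evaluations. A product returns $Az$ with an error of norm at most $u\|z\|$. A *long vector* consists of $n$ floating-point numbers with unit roundoff $u$, and we ignore overflow and underflow. Calculations on small arrays are done with as many guard digits as needed and then rounded. They use no products, and their time and temporary space are polynomial in $k$ and $\ln(n/u)$. The letter $C$ denotes absolute constants.

In exact arithmetic, $k$ CG steps reduce the $A$-norm of the error by at least the factor

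$$\min_{\deg p\le k,\ p(0)=1}\ \max_j|p(\lambda_j)|, \tag{2}$$

and this bound is attained for some $b$ [1]. In floating-point arithmetic the gradients lose orthogonality. Greenbaum's guarantee [2] then requires $p$ to be small on an interval around every eigenvalue. Musco, Musco and Sidford [3] showed that this requirement can raise the degree from a power of $\ln\kappa$ to $\kappa^{1/5}$.

Hager and Zhang [4] observed such delays in optimization. Their limited memory CG method keeps an orthonormal basis $Z$ of recent search directions and uses preconditioners such as

$$P=Z\hat B^{-1}Z^T+\sigma(I-ZZ^T). \tag{3}$$

Liu, Liu and Dai [5] simplified this scheme and proved global convergence without assumptions on the preconditioners. These convergence theorems do not say whether the speed of exact CG is restored.

The existing approaches to that question have three limitations.

(i) Full and selective reorthogonalization [6,7] and spectral deflation [8] store a growing number of long vectors.

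(ii) Multiscale gradient methods [9], sketched preconditioners [10] and sketched Krylov methods [11] can save work or storage, but their guarantees need a special spectrum or a well-conditioned basis. The bit complexity of systems with outlying eigenvalues is posed as a problem in [12, Problem 2.9].

(iii) The linear-space solver of [13] uses modular arithmetic and costs about $n^2$ products, whatever the spectrum.

A product cannot distinguish $A$ from its small perturbations. We therefore compare with what exact CG achieves on all nearby problems, which is also what a backward stable implementation guarantees.

**Assumption 1.1** The numbers $1\le k<n$, $0<\rho\le1/2$ and $0<\eta\le1/(2\kappa)$ are such that (2) is at most $\rho$ for every symmetric $A'$ with $\|A'-A\|\le\eta$.

Put $L=\lceil\ln(n\kappa/\eta)\rceil+L_0$, where $L_0$ is a large absolute integer. We prove two results.

- **Theorem 3.1.** Under Assumption 1.1, and with $L^{O(1)}+O(\ln(1/\varepsilon))$ bits, a randomized algorithm attains the rate $\ln(1/\rho)/k$ per product up to a factor $1+1/L$, at an additive cost of $kL^{O(1)}$ products. It stores $O(1)$ long vectors and $k^2L^{O(1)}$ other numbers.
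- **Theorem 3.2.** If the arithmetic is reproducible and $u$ is below a fixed inverse power of $n$, then $k$ Lanczos or CG steps can be made backward stable deterministically. This takes $O(1)$ long vectors, $O(k^2\ln^2n)$ other numbers and $O(k^2\ln n)$ products.

Full reorthogonalization stores $nk$ numbers, whereas both algorithms store $n+k^2$ up to logarithmic factors. We know of no published result with either guarantee. The exponents in the first result are large and have not been optimized.

Two ideas lie behind Theorem 3.1. First, a preconditioner of the form (3) can be used at one product per step without storing or regenerating $Z$, provided that $Z$ lies in a rational Krylov space (Lemma 2.1). Second, the harder an eigenvector is to compute, the fewer such eigenvectors exact CG can have eliminated (Lemma 3.2).

Section 2 presents the algorithms and Sect. 3 analyzes them. Section 4 gives examples, and Sect. 5 concludes.

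## 2 The limited memory algorithms

### 2.1 A preconditioner that is never stored

Let $\sigma\ge0$ and $A_\sigma=A+\sigma I$. Let $\Omega$ be a tall matrix that is cheap to store and apply. Suppose that a tall matrix $V$ satisfies

$$A_\sigma V=VS+\Omega\Theta \tag{4}$$

with small matrices $S$ and $\Theta$. Such relations describe rational Krylov spaces [14]. Given a preconditioner $P=I-VMV^T$, define an operator on one long vector $z$ and two short vectors $y,w$ by

$$\mathcal A\begin{pmatrix}z\\y\\w\end{pmatrix}=\begin{pmatrix}A_\sigma(z+\Omega\Theta y)\\ Sy-M(w+V^TA_\sigma Vy)\\ S^Tw+\Theta^T\Omega^Tz+V^TA_\sigma\Omega\Theta y\end{pmatrix}. \tag{5}$$

Applying $\mathcal A$ costs one product. The matrix $V$ enters only through the small matrices $V^TA_\sigma V$ and $V^TA_\sigma\Omega$. The vector $w$ tracks $V^Tz$ in the manner of a Luenberger observer [15].

**Lemma 2.1** *In the variables $e=w-V^Tz$, $\xi=z+A_\sigma Vy$ and $y$, the operator $\mathcal A$ is block triangular:*

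$$e\mapsto S^Te,\qquad \xi\mapsto A_\sigma P\xi-A_\sigma VMe,\qquad y\mapsto Sy-M(e+V^T\xi).$$

*Proof* The identity $w+V^TA_\sigma Vy=e+V^T\xi$ gives the third formula. The first follows from the transpose of (4). The new value of $\xi$ is $A_\sigma z+A_\sigma(\Omega\Theta+VS)y-A_\sigma VM(e+V^T\xi)$, and (4) gives the second. □

Thus $\mathcal A$ has the eigenvalues of $A_\sigma P$ and those of $S$. If $\mathcal A(z,y,w)=(b,0,0)$, then $x=z+\Omega\Theta y$ solves $A_\sigma x=b$. This remains true when the last two rows of (5) are inexact.

### 2.2 The inner iteration and two small calculations

As in Saad's generalized Chebyshev iteration [16], we use orthogonal polynomials on a finite union $\mathcal E$ of closed intervals. Let $\mu$ be normalized Lebesgue measure on $\mathcal E$. Its orthonormal polynomials satisfy $p_0=1$ and

$$\beta_{j+1}p_{j+1}(\zeta)=(\zeta-\alpha_j)p_j(\zeta)-\beta_jp_{j-1}(\zeta),\qquad\beta_0=0. \tag{6}$$

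Put $\psi_j(\zeta)=\int p_j(t)(\zeta-t)^{-1}d\mu(t)$. Starting from $X_0=(b,0,0)$, the inner iteration computes

$$\beta_{j+1}X_{j+1}=(\mathcal A-\alpha_j)X_j-\beta_jX_{j-1},\qquad X=-\sum_{j<N}\psi_j(0)X_j. \tag{7}$$

The $\psi_j$ satisfy (6), with an extra term $-1$ on the right when $j=0$. Summation by parts therefore gives

$$\mathcal AX-X_0=\beta_N\big(\psi_N(0)X_{N-1}-\psi_{N-1}(0)X_N\big). \tag{8}$$

The first small calculation is $\operatorname{basis}(V,t)$. It diagonalizes $V^TV$ and discards the singular values of $V$ below $t$. This yields a small matrix $R$ such that $Q=VR$ has orthonormal columns and

$$\|R\|\le2/t,\qquad \operatorname{dist}(Vc,\operatorname{range}Q)\le2t\|c\|\quad\text{for all }c. \tag{9}$$

The factors 2 allow for errors in $V^TV$.

The second calculation finds a nearly invariant subspace of $\operatorname{range}Q$. Let $Y$ minimize

$$\|Y-QQ^T\|_F^2+\tau^{-2}\|AY-YA\|_F^2\quad\text{over all matrices }Y=QY'Q^T. \tag{10}$$

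This is a least squares problem in $Y'$ that involves only $Q^TAQ$ and $Q^TA^2Q$. Its solution is unique and hence symmetric. Choose an interval of length at least $1/(10n)$ in $[1/4,1/2]$ that contains no eigenvalue of $Y$. Let $Z$ consist of orthonormal eigenvectors for the eigenvalues above this interval. None of $V$, $Q$, $Y$ and $Z$ is ever formed.

### 2.3 Description of the randomized algorithm

The parameters are

$$a=2^{-L^4},\qquad\tau=e^{-L^5},\qquad m'=L^{10},\qquad m=L^{16}.$$

Let $\nu$ be the least integer with $2^{-\nu}<1/\kappa$, so that $\nu\le2L$. Put $\sigma_\nu=0$, and for $0\le i<\nu$ put

$$\sigma_i=2^{-i},\qquad\phi_i(x)=\frac{\sigma_i}{x+\sigma_i},\qquad B_i=\phi_i(A).$$

The matrix $\Omega$ is a subsampled randomized Hadamard transform [17]. Take the $\pm1$ Walsh–Hadamard matrix of order $n'$, where $n\le n'<2n$. Keep its first $n$ rows, multiply them by independent random signs, and sample $kL^3$ columns uniformly and independently.

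Let $\Omega_i$ consist of the first $s_i$ columns of $\Omega$, and let

$$V_i=[B_i\Omega_i,\dots,B_i^m\Omega_i].$$

Since $AB_j^l=\sigma_j(B_j^{l-1}-B_j^l)$, the matrix $V=[V_0,\dots,V_{i-1}]$ satisfies (4). Here $\Theta$ is known exactly, and $S$ consists of bidiagonal blocks of order $m$ with diagonal $\sigma-\sigma_j$ and off-diagonal $\sigma_j$.

**Algorithm 1** (Implicit limited memory preconditioning)

**Step 0** Given $k$, $\kappa$ and $\eta$, draw $\Omega$ and set $i=0$.

**Step 1** *Build solver $i$ for the matrix $A_\sigma$, where $\sigma=\sigma_i$.*

- Let $\mathcal F_i$ be the union of the sets $\mathcal E_j$ and $\mathcal J_j=[-\sigma_j-a,-\sigma_j+a]$ for $j<i$, together with $[0,\sigma_i]$ if $i<\nu$.
- With $V=[V_0,\dots,V_{i-1}]$, take $Q=\operatorname{basis}(V,e^{-L^{19}})$ and obtain $Z$ from (10).
- Choose any $\theta\in\mathcal F_i+\sigma$ and define $M$ through the coefficients of $Z$ in $V$, so that
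$$P=I-VMV^T=I-ZZ^T+\theta Z(Z^TA_\sigma Z)^{-1}Z^T. \tag{11}$$
- Solver $i$ runs (7) for the set $\mathcal F_i+\sigma$ and returns $z+\Omega\Theta y$, where $X=(z,y,w)$. Its length $N_i$ is the least $N$ with $\ln|p_N(0)|\ge L^{23}+L^{21}$.

If $i=\nu$, go to Step 4.

**Step 2** *Measure.* Set $s_i=L^3\min\{k,\lceil kL^{29}/N_i\rceil\}$. Use solver $i$ to compute $\Omega^TB_i^l\Omega_i$ for $l\le2m$, one column at a time.

**Step 3** *Locate the eigenvalues that have not been captured.* Take $Q_i=\operatorname{basis}(V_i,e^{-L^{18}})$ and draw $z$ uniformly from $[-1,1]^n$. Form $z'=(I-Q_iQ_i^T)z$ by $2m$ solves, and the moments $z'^TB_i^lz'$, $l\le2m'$, by $2m'$ more. Define

$$\chi(x)=\max_{\deg q\le m'}\frac{q(\phi_i(x))^2}{\|q(B_i)z'\|^2+e^{-L^{12}}\|q\|^2}, \tag{12}$$

where $\|q\|$ is the Euclidean norm of the coefficients. Let $\mathcal E_i$ be the union of the grid cells $[la,(l+1)a]$ that meet $\{x\in[\sigma_i/2,\sigma_i]:\chi(x)\le\tau^{-8}\}$. Increase $i$ by one and go to Step 1.

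**Step 4** Given $b$ and $\varepsilon$, start from $x=0$. Apply solver $\nu$ to $b-Ax$ and add the result to $x$. Do this $\lceil\ln(1/\varepsilon)/L^{23}\rceil$ times.

**Remark 1** For $i=0$ the matrix $V$ is empty and $\mathcal A=A_\sigma$. The function $\chi$ is a polynomial of degree $2m'$ in $\phi_i(x)$, so $\mathcal E_i$ is found by root isolation. Steps 0–3 do not involve $b$.

### 2.4 A deterministic algorithm with sparse reorthogonalization

The second algorithm restores orthogonality by changing only a few entries of each Lanczos vector. These changes can be stored. The vectors $q_1,\dots,q_j$ can then be regenerated bit for bit, one after another, with fewer than $j$ products. We call this a *replay*.

Each sparse correction disturbs the orthogonality of later vectors, so the corrections could grow exponentially. We prevent this by absorbing them into a small symmetric matrix $W_j$. Its update has the form of a multisecant quasi-Newton update [18]. The choice of rows is related to the greedy oversampling of [19].

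In this subsection and in Sect. 3.3, $Q_j=[q_1,\dots,q_j]$, and $Q_j[\mathcal I]$ denotes its rows with indices in $\mathcal I$. These rows are stored.

**Algorithm 2** (Lanczos process with sparse reorthogonalization)

**Step 0** Given $\|b\|=1$, set $q_1=b$, $q_0=0$, $\beta_0=0$, $W_0=0$, $\mathcal I=\emptyset$ and $j=1$.

**Step 1** While there is a unit vector $y$ with $\|Q_j[\mathcal I]y\|<1/(2\sqrt n)$, compute $Q_jy$ by a replay. Add the index of its largest entry in modulus to $\mathcal I$, and record that row by another replay.

**Step 2** Let $U_j\in\mathbb R^{n\times j}$ vanish outside the rows $\mathcal I$ and equal the transposed pseudoinverse of $Q_j[\mathcal I]$ on them. Then $Q_j^TU_j=I$ and $\|U_j\|\le2\sqrt n$.

**Step 3** Set $r=Aq_j-W_{j-1}q_j-\beta_{j-1}q_{j-1}$, then $\alpha_j=q_j^Tr$ and $r\leftarrow r-\alpha_jq_j$.

**Step 4** Compute $c=Q_j^Tr$ by a replay and set $r\leftarrow r-U_jc$. Repeat this once, calling the second vector $c'$. Store the sparse vectors $W_{j-1}q_j$, $U_jc$ and $U_jc'$, and put $f_j=W_{j-1}q_j+U_jc$.

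**Step 5** With $F_j=[f_1,\dots,f_j]$ and $D=F_j-W_{j-1}Q_j$, set

$$W_j=W_{j-1}+DU_j^T+U_jD^T-\tfrac12U_j(Q_j^TD+D^TQ_j)U_j^T. \tag{13}$$

**Step 6** Set $\beta_j=\|r\|$. If $\beta_j\le u$, reset $\beta_j=0$; otherwise set $q_{j+1}=r/\beta_j$. If $\beta_j>0$ and $j<k$, increase $j$ by one and go to Step 1.

**Step 7** Return $x=Q_jT_j^{-1}e_1$ by a replay, where $T_j$ is the tridiagonal matrix of the $\alpha$'s and $\beta$'s.

The matrix $W_j$ is supported on $\mathcal I\times\mathcal I$, and (13) uses only stored rows.

## 3 Convergence analysis

### 3.1 Estimates from potential theory

For a finite union $\mathcal E$ of intervals, let $G_{\mathcal E}(\zeta,w)$ be the Green function of its complement, extended by zero to $\mathcal E$. Write $G_{\mathcal E}(\zeta)=G_{\mathcal E}(\zeta,\infty)$, and let $\omega_{\mathcal E}^w$ be harmonic measure at $w$.

We use the following standard facts [20]. The Green function is symmetric and decreases as $\mathcal E$ grows. The Bernstein–Walsh inequality states that $|q|\le e^{(\deg q)G_{\mathcal E}}\max_{\mathcal E}|q|$. For finite $w\notin\mathcal E$,

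$$G_{\mathcal E}(\zeta)=\int\ln|\zeta-t|\,d\omega^\infty_{\mathcal E}+\text{const},\qquad G_{\mathcal E}(\zeta,w)=\int\ln\frac{|\zeta-t|}{|\zeta-w|}\,d\omega_{\mathcal E}^w+G_{\mathcal E}(w). \tag{14}$$

For $\mathcal K\subset\mathcal E$ and $w\notin\mathcal E$, possibly infinite,

$$G_{\mathcal K}(\zeta,w)-G_{\mathcal E}(\zeta,w)=\int G_{\mathcal K}(t,w)\,d\omega_{\mathcal E}^\zeta(t). \tag{15}$$

Errors in (6) are propagated by the polynomials

$$p_{j,l}(\zeta)=\int\frac{p_j(\zeta)-p_j(t)}{\zeta-t}\,p_l(t)\,d\mu(t).$$

Indeed, they vanish for $j\le l$ and satisfy (6) with an extra term $1$ on the right when $j=l$.

**Lemma 3.1** *Let $\mathcal E\subset[-3,3]$ consist of intervals of length at least $\ell$, where $\ell\le1$. Let $G=G_{\mathcal E}$ and $\Gamma=(2N/\ell)^C$. For $|\zeta|\le4$ and $l<j\le N$:*

1. *$|G(\zeta)-G(\zeta')|\le C\sqrt{|\zeta-\zeta'|/\ell}$ and $G(\zeta)\le\ln\Gamma$;*
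2. *$|p_j(\zeta)|,\ |p_{j,l}(\zeta)|\le\Gamma e^{jG(\zeta)}$ and $1/\beta_j\le\Gamma$;*
3. *if $G(\zeta)\ge1/N$, then $|\psi_j(\zeta)|\le\Gamma e^{-jG(\zeta)}$, also for $j=0$;*
4. *$\max_{0\le j\le N}|p_j(\zeta)|\ge e^{NG(\zeta)}/\Gamma$.*

*Proof* Comparison with a single interval gives $G\le C\sqrt{\operatorname{dist}(\cdot,\mathcal E)/\ell}$ and $G(\zeta)\le\ln\Gamma$. The maximum principle for $G(\cdot+s)-G$ outside $\mathcal E$ then proves part 1.

Expansion in Legendre polynomials on each interval gives $|p_j|\le CN/\sqrt\ell$ on $\mathcal E$. By part 1 and the Bernstein–Walsh inequality, such a bound persists within distance $2\ell/N^2$ of $\mathcal E$. Hence the divided differences of $p_j$ on $\mathcal E\times\mathcal E$ are at most $\Gamma$: use Cauchy's estimate for points closer than $\ell/N^2$, and the trivial bound otherwise. So $|p_{j,l}|\le\Gamma$ on $\mathcal E$. Part 2 follows from the Bernstein–Walsh inequality and $p_{j,j-1}=1/\beta_j$.

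Orthogonality gives $\psi_j(\zeta)=O(|\zeta|^{-j-1})$ at infinity. Thus $\ln|\psi_j|+jG$ is subharmonic outside $\mathcal E$ and bounded above near infinity. Where $G=1/N$ we have $|\psi_j|\le1/\operatorname{dist}(\cdot,\mathcal E)\le CN^2/\ell$. The maximum principle gives part 3.

If $G(\zeta)<1/N$, part 4 holds because $p_0=1$. Otherwise it follows from part 3 and the Wronskian identity $\beta_N(p_N\psi_{N-1}-p_{N-1}\psi_N)=1$. □

The next lemma is the only place where Assumption 1.1 is used.

**Lemma 3.2** *Under Assumption 1.1 there is a nonempty finite union $\mathcal K\subset[1/(2\kappa),2]$ of intervals of length at least $e^{-10L}$ with the following properties. It contains all but at most $k$ eigenvalues, counted with multiplicity, and for every $\sigma\ge0$*

$$\sum_{j=1}^nG_{\mathcal K}(\lambda_j,-\sigma)+(1-L^{-2})\ln(1/\rho)\le k\,G_{\mathcal K}(-\sigma). \tag{16}$$

*Proof* Put $\Delta=e^{-4L}$, $r=e^{-7L}$, $h=e^{-10L}$ and $\lambda_j'=\lambda_j+j\Delta$. Since $n\Delta\le\eta$, there is a polynomial $p(x)=\prod_{l=1}^k(1-c_lx)$ with $|p(\lambda_j')|\le\rho$ for all $j$. Projecting each $c_l\in\mathbb C$ onto the segment $[1/\lambda_n',1/\lambda_1']$ does not increase these values. We may therefore assume that the roots $t_l$ lie in $[\lambda_1',\lambda_n']$.

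Let $\mathcal S$ be the set of $j$ for which some root lies within $r$ of $\lambda_j'$. Then $|\mathcal S|\le k<n$. For each $j\in\mathcal S$, move one such root onto $\lambda_j'$, and denote the resulting roots by $t_l'$. For $j\notin\mathcal S$ and $|s|\le h$,

$$|\lambda_j'+s-t_l'|\le(1+2e^{-3L})\,|\lambda_j'-t_l|.$$

This holds because an unmoved root is at distance more than $r$ from $\lambda_j'$, and a moved one was at distance at least $\Delta-r$.

Let $\varphi$ equal $j\Delta$ on $[\lambda_j'-\Delta/4,\lambda_j'+\Delta/4]$ and be linear between these intervals. Its slope lies in $[0,2]$. So $\pi(x)=x-\varphi(x)$ is 1-Lipschitz, and it maps $\lambda_j'+s$ to $\lambda_j+s$. Moreover $\pi(t_l')>0$ and $t_l/\pi(t_l')\le1+Ce^{-3L}$. Define

$$\tilde p(x)=\prod_l\big(1-x/\pi(t_l')\big),\qquad\mathcal K=\bigcup_{j\notin\mathcal S}[\lambda_j-h,\lambda_j+h].$$

Since $k\le e^L$, we obtain $\ln|\tilde p|\le\ln\rho+e^{-L}$ on $\mathcal K$. Each $j\in\mathcal S$ has its own root of $\tilde p$ at $\lambda_j$. Hence

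$$\ln|\tilde p|+\sum_{j\in\mathcal S}G_{\mathcal K}(\cdot,\lambda_j)-kG_{\mathcal K}$$

is subharmonic outside $\mathcal K$, including at infinity. It is therefore at most $\ln\rho+e^{-L}$. Evaluating at $-\sigma$, where $\tilde p\ge1$, gives (16). □

Inequality (16) is the source of the nearly linear cost. A solve with $A_\sigma$ will take about $1/G_{\mathcal K}(-\sigma)$ products, and only about $kG_{\mathcal K}(-\sigma)$ eigenvalues have an appreciable value of $G_{\mathcal K}(\lambda,-\sigma)$. The next two lemmas show that the other eigenvalues of size about $\sigma$ need not be deflated.

**Lemma 3.3** *Let $\mathcal H\subset[0,2]$ be a finite union of intervals, one of which has length at least $e^{-10L}$. Let $e^{-L}\le\sigma\le1$, $G=G_{\mathcal H}$ and $\gamma=G_{\mathcal H}(\cdot,-\sigma)$. Then*

$$\gamma(\zeta)\le CL\quad\text{and}\quad G(-\sigma)\gamma(\zeta)\le CL\,G(\zeta)\qquad\text{if }|\zeta+\sigma|\ge\sigma/2, \tag{17}$$

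$$G(x)\le C\,G(-\sigma)\gamma(x)\qquad\text{if }0\le x\le2\sigma. \tag{18}$$

*Proof* The map $\zeta\mapsto\sigma/(\zeta+\sigma)$ sends the region in (17) into the disc of radius 2. It sends $\mathcal H$ to a set containing an interval of length $e^{-CL}$. This gives the first bound. On the circle $|\zeta+\sigma|=\sigma/2$, Harnack's inequality gives $G\ge G(-\sigma)/3$. The second bound follows from the maximum principle.

For (18) we may assume $x\notin\mathcal H$. Let $v=G_{\mathcal H}(\cdot,x)$. In the variable $w=1/(\zeta-x)$, this function is a constant plus the logarithmic potential of a measure on the real line. So it increases with $|\operatorname{Im}w|$.

If $|\zeta|\ge3\sigma$, then $|w|\le1/\sigma$. Raise $|\operatorname{Im}w|$ to $1/\sigma$ and apply Harnack's inequality, first in a half-plane and then in $\mathbb C\setminus[0,\infty)$. This gives

$$v(\zeta)\le Cv(x-\mathrm i\sigma)\le Cv(-\sigma)=C\gamma(x).$$

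Put $\mathcal H'=\mathcal H\cup[0,4\sigma]$ and $\varpi(\zeta)=\omega^\zeta_{\mathcal H'}([0,4\sigma])$. Comparison with $\mathbb C\setminus[0,\infty)$ gives $\varpi\ge1/C$ on $|\zeta|=3\sigma$. By the maximum principle, $v\le C\gamma(x)\varpi$ on $\{|\zeta|>3\sigma\}\setminus\mathcal H'$. In particular $G(x)=v(\infty)\le C\gamma(x)\varpi(\infty)$. Finally, $0\in\mathcal H'$, so (14) gives

$$G(-\sigma)\ge G_{\mathcal H'}(-\sigma)=\int\ln(1+\sigma/t)\,d\omega^\infty_{\mathcal H'}\ge\ln(5/4)\,\varpi(\infty). \tag{19}$$

□

From now on $\mathcal K$ is the set of Lemma 3.2, and

$$g=G_{\mathcal K},\qquad\gamma_i=G_{\mathcal K}(\cdot,-\sigma_i),\qquad\delta=L^{-4}.$$

**Lemma 3.4** *Suppose that $\gamma_j\le4\delta$ on $\mathcal E_j$ for every $j<i$. Then*

$$G_{\mathcal F_i}(-\sigma_i)\ge\frac{g(-\sigma_i)}{CL}\quad\text{if }i<\nu,\qquad G_{\mathcal F_\nu}(0)\ge(1-CL^{-2})\,g(0)\quad\text{if }i=\nu.$$

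*Proof* Put $\zeta=-\sigma_i$, so that $|\zeta+\sigma_j|\ge\sigma_j/2$ for $j<i$. We enlarge $\mathcal K$ in three steps to a set containing $\mathcal F_i$.

I. *The sets $\mathcal E_j$.* Let $\mathcal H=\mathcal K\cup\bigcup_{j<i}\mathcal E_j$. Since $\mathcal E_j\subset[\sigma_j/4,2\sigma_j]$, formula (14) gives

$$\gamma_j(\zeta)\ge G_{\mathcal H}(-\sigma_j,\zeta)\ge\ln(5/4)\,\omega_{\mathcal H}^\zeta(\mathcal E_j).$$

By (15), (18) and (17),

$$g(\zeta)-G_{\mathcal H}(\zeta)\le\sum_{j<i}C\delta\,g(-\sigma_j)\gamma_j(\zeta)\le CL^{-2}g(\zeta).$$

II. *The interval $[0,\sigma_i]$.* If $i=\nu$, let $\mathcal H'=\mathcal H$. Otherwise let $\mathcal H'=\mathcal H\cup[0,\sigma_i]$. Then (15), (17) and the calculation in (19) give

$$G_{\mathcal H}(\zeta)-G_{\mathcal H'}(\zeta)=\int G_{\mathcal H}(t,\zeta)\,d\omega^\infty_{\mathcal H'}\le CL\,\omega^\infty_{\mathcal H'}([0,\sigma_i])\le CL\,G_{\mathcal H'}(\zeta).$$

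III. *The intervals $\mathcal J_j$.* Let $\mathcal H''=\mathcal H'\cup\bigcup_{j<i}\mathcal J_j$. On $\mathcal J_j$ we have

$$G_{\mathcal H'}\le3G_{\mathcal H'}(-\sigma_j),\qquad G_{\mathcal H'}(\cdot,-\sigma_j)\ge\ln(\sigma_j/a)\ge L^4/2.$$

The second inequality and the maximum principle give $\omega^\zeta_{\mathcal H''}(\mathcal J_j)\le2L^{-4}G_{\mathcal H'}(\zeta,-\sigma_j)$. By (15) and (17),

$$G_{\mathcal H'}(\zeta)-G_{\mathcal H''}(\zeta)\le CL^{-2}G_{\mathcal H'}(\zeta).$$

Since $\mathcal F_i\subset\mathcal H''$, the three estimates prove the lemma. □

### 3.2 Analysis of Algorithm 1

**Lemma 3.5** *The matrix $Z$ obtained from (10) satisfies $\|(I-ZZ^T)AZ\|\le Cn^2\tau$. Every unit eigenvector $v$ of $A$ within distance $\tau^3$ of $\operatorname{range}Q$ satisfies $\|(I-ZZ^T)v\|\le Cn\tau$.*

*Proof* Write $[A,Y]=AY-YA$. Comparison with $Y=0$ gives $\|Y-QQ^T\|_F\le\sqrt n$ and $\|[A,Y]\|_F\le\sqrt n\,\tau$. In an eigenbasis of $Y$, each entry of $[A,Y]$ is the entry of $A$ times a difference of eigenvalues of $Y$. The gap of length $1/(10n)$ therefore gives the first claim.

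Let $\tilde v=QQ^Tv$, so that $\|[A,\tilde v\tilde v^T]\|_F\le C\tau^3$. The direction $\tilde v\tilde v^T(Y-I)$ is feasible in (10). Its commutator with $A$ is $\tilde v\tilde v^T[A,Y]+[A,\tilde v\tilde v^T](Y-I)$. Stationarity in this direction yields

$$\|\tilde v^T(Y-I)\|^2+\tau^{-2}\|\tilde v^T[A,Y]\|^2=-\tau^{-2}\big\langle[A,Y],\,[A,\tilde v\tilde v^T](Y-I)\big\rangle\le Cn\tau^2.$$

On the orthogonal complement of $\operatorname{range}Z$, the eigenvalues of $Y$ are at most $1/2$. The second claim follows. □

Fix an orthonormal eigenbasis of $A$. We say that stage $j$ *succeeds* if:

- (S1) the matrices measured in Step 2 have errors at most $e^{-L^{23}/2}$;
- (S2) $\gamma_j\le4\delta$ on $\mathcal E_j$;
- (S3) each basis eigenvector with eigenvalue in $[\sigma_j/2,\sigma_j]\setminus\mathcal E_j$ is within $\tau^3/2$ of $\operatorname{range}Q_j$.

Condition (S1) supplies all the small data. For $j\ne j'$ we have

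$$B_jB_{j'}=\frac{\sigma_jB_{j'}-\sigma_{j'}B_j}{\sigma_j-\sigma_{j'}}.$$

Repeated use of this identity expresses $V^TV$ through the measurements, with errors amplified by at most $3^{2m}e^{CL}$. Then (4) and $\Omega^T\Omega$ give $V^TAV$, $V^TA^2V$ and $V^TA\Omega$.

The calculations (9)–(11) amplify errors by at most $e^{CL^{19}}$. This is because $\|R\|\le2e^{L^{19}}$, the Hessian of (10) has eigenvalues between $2$ and $C\tau^{-2}$, and $Z$ is defined by a gap. Below, $Q$ denotes the exact orthonormalization of $V$ times the computed coefficients, and $Z$ and $M$ are the exact objects derived from it. The stored operator $\tilde{\mathcal A}$ then satisfies

$$\|\tilde{\mathcal A}-\mathcal A\|\le e^{-L^{22}}, \tag{20}$$

and its first block row is exact.

**Lemma 3.6** *Suppose that Assumption 1.1 holds, $u\le e^{-L^{24}}$, and stages $0,\dots,i-1$ succeed. Then $N_i\le CkL^{24}$ and*

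$$N_i\,G_{\mathcal F_i}(-\sigma_i)=L^{23}+L^{21}+O(L^4). \tag{21}$$

*For every $b$, solver $i$ returns $x$ with $\|A_{\sigma_i}x-b\|\le\frac12e^{-L^{23}}\|b\|$.*

*Proof* Put $\sigma=\sigma_i$ and $\Sigma=\mathcal F_i+\sigma$. By (16), $g(-\sigma)\ge1/(2k)$, so Lemma 3.4 gives $G_\Sigma(0)\ge1/(CkL)$. For degrees up to $e^{2L}$, Lemma 3.1 applies to $\Sigma$ with $\ln\Gamma\le CL^4$. Its parts 1, 2 and 4 give (21) and $N_i\le CkL^{24}\le e^{2L}$.

I. *The preconditioned matrix.* By (S3) and (9), each basis eigenvector with eigenvalue outside $\mathcal F_i$ is within $\tau^3$ of $\operatorname{range}Q$. By Lemma 3.5, $A_\sigma P$ is within $e^{CL}\tau$ of the symmetric matrix

$$\hat A=(I-ZZ^T)A_\sigma(I-ZZ^T)+\theta ZZ^T.$$

Let $v\perp Z$ be a unit eigenvector of $\hat A$ with eigenvalue $\lambda$. Lemma 3.5 gives $\|(A_\sigma-\lambda)v\|\le e^{CL}\tau$. It also shows that the component of $v$ along the eigenvalues of $A_\sigma$ outside $\Sigma$ has norm at most $e^{CL}\tau$. Hence $\operatorname{dist}(\lambda,\Sigma)\le e^{CL}\tau$. The remaining eigenvalue $\theta$ lies in $\Sigma$.

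II. *The resolvent.* Put $d=ae^{-4L}$ and let $\operatorname{dist}(\zeta,\Sigma)\ge d$. Part I and the form of $S$ give

$$\|(\zeta-A_\sigma P)^{-1}\|\le2/d,\qquad\|(\zeta-S)^{-1}\|\le md^{-m}.$$

Also $\|V\|\le e^{CL}$ and $\|M\|\le e^{CL^{19}}$. By Lemma 2.1 and (20),

$$\|(\zeta-\tilde{\mathcal A})^{-1}\|\le e^{CL^{20}}.$$

III. *The iteration.* The boundary of the $d$-neighborhood of $\Sigma$ has length at most $C$, and $N_iG_\Sigma\le C$ on it. Cauchy's formula and Lemma 3.1 show that all $p_j(\tilde{\mathcal A})$ and $p_{j,l}(\tilde{\mathcal A})$ with $j\le N_i$ have norm at most $e^{CL^{20}}$.

The rounding error in one step of (7) is at most $e^{CL^{20}}u$ times the largest preceding $\|X_j\|$. It follows that the computed vectors satisfy $\max_j\|X_j\|\le e^{CL^{20}}\|b\|$. Including the rounding errors in (8) and using Lemma 3.1(3), we obtain

$$\|\tilde{\mathcal A}X-X_0\|\le e^{CL^{20}}\big(e^{-N_iG_\Sigma(0)}+u\big)\|b\|.$$

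The first block of this residual is $A_\sigma x-b$, up to a rounding error of the same form. Now use (21). □

The accuracy of solver $i$ does not depend on the size of the error in (20). Errors therefore do not accumulate from stage to stage.

For each $i<\nu$, let $\Psi_i$ have as columns the $d_i$ basis eigenvectors with $\gamma_i(\lambda)>\delta$. These matrices do not depend on the run. Call $\Omega$ *good* if, for each $i$ with $d_i>0$, its first $L^3d_i$ columns $\Omega'$ satisfy $\Psi_i^T\Omega'\Omega'^T\Psi_i\succeq I$.

Then $\Omega$ is good with probability at least $0.95$. Indeed, by Hoeffding's inequality, with probability at least $0.99$ we have $(v^T\omega)^2\le CL$ for every basis eigenvector $v$ and each of the $n'$ signed columns $\omega$. The matrix Chernoff bound [21] states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with expectation $sI$, has an eigenvalue below $s/2$ with probability at most $de^{-s/(8R)}$. Apply it with $R=Cd_iL$ and $s=L^3d_i$.

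**Lemma 3.7** *Under the hypotheses of Lemma 3.6, let $i<\nu$ and let $\Omega$ be good. Then stage $i$ uses at most $CkL^{48}$ products and succeeds with conditional probability at least $1-e^{-L}$.*

*Proof* The stage uses $(2ms_i+2m+2m')N_i\le CkL^{48}$ products. Solver $i$ applies the contraction $B_i$ with relative error at most $e^{-L^{23}}$, which gives (S1). For the same reason, the moments in Step 3 have errors below $e^{-L^{22}}$. These are dominated by the regularization term in (12).

By Lemma 3.2, Lemma 3.4 and (21),

$$d_i\le\min\{k,\ kg(-\sigma_i)/\delta\}\le\min\{k,\ CkL^{28}/N_i\}.$$

Hence $s_i\ge L^3d_i$.

Apply Lemma 3.1 to $\phi_i(\mathcal K)$, whose Green function at $\phi_i(x)$ is $\gamma_i(x)$. For each $x\ge0$ and $1\le l\le m$ we obtain a polynomial $q$ of degree at most $l$ with

$$|q\circ\phi_i|\le e^{l\gamma_i},\qquad|q(\phi_i(x))|\ge e^{l\gamma_i(x)-CL},\qquad\|q\|\le e^{ClL}. \tag{22}$$

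The last bound is Cauchy's estimate on the unit circle.

I. *Captured eigenvectors.* Let $v$ be a basis eigenvector with $\gamma_i(\lambda)\ge2\delta$. Since $\Omega$ is good, there is $c$ with $\|c\|\le1$ and $\Psi_i^T\Omega_ic=\Psi_i^Tv$. Take $q$ from (22) with $x=\lambda$ and $l=m-1$.

The vector $\Omega_ic-v$ involves only eigenvalues with $\gamma_i\le\delta$. Therefore

$$\left\|\frac{B_iq(B_i)\Omega_ic}{\phi_i(\lambda)\,q(\phi_i(\lambda))}-v\right\|\le e^{CL-m\delta}.$$

The approximating vector has the form $V_ic'$ with $\|c'\|\le e^{CL^{17}}$. By (9),

$$\operatorname{dist}(v,\operatorname{range}Q_i)\le e^{CL-L^{12}}. \tag{23}$$

II. *Condition (S2).* Suppose that $\gamma_i(x)\ge3\delta$, and take $q$ from (22) with $l=m'$. The eigenvalues with $\gamma_i<2\delta$ contribute at most $ne^{4m'\delta}$ to the denominator of (12). By (17) and (23), the other eigenvalues and the regularization contribute at most $e^{CL^{11}-L^{12}}$. Hence

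$$\chi(x)\ge e^{2L^6-CL}>\tau^{-8}.$$

So each cell of $\mathcal E_i$ contains a point with $\gamma_i<3\delta$. Lemma 3.1(1) now gives (S2).

III. *Condition (S3).* The vector $z$ is drawn after $Q_i$ is fixed. For any fixed $y\ne0$, the probability that $|y^Tz|<t\|y\|$ is at most $\sqrt n\,t$. Thus, with probability at least $1-e^{-L}$, every basis eigenvector satisfies

$$|v^Tz'|\ge e^{-3L}\operatorname{dist}(v,\operatorname{range}Q_i).$$

By (12), $\chi(\lambda)\le(v^Tz')^{-2}$. If $\lambda\in[\sigma_i/2,\sigma_i]\setminus\mathcal E_i$, then $|v^Tz'|<\tau^4$, and (S3) follows. □

**Theorem 3.1** *Suppose that Assumption 1.1 holds, $0<\varepsilon<1$, and $u\le\min\{e^{-L^{24}},\varepsilon e^{-2L}\}$. With probability at least $0.9$, Algorithm 1 has the following properties.*

1. *Steps 0–3 use at most $kL^{50}$ products.*
2. *For every $b$, Step 4 returns $x$ with $\|Ax-b\|\le\varepsilon\|b\|$, and the number of products it uses is at most*
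$$\Big(1+\frac1L\Big)\,k\,\frac{\ln(1/\varepsilon)+L^{23}}{\ln(1/\rho)}.$$
3. *Apart from the temporary space of the small calculations, it stores $O(1)$ long vectors and $k^2L^{O(1)}$ other numbers.*

*Proof* By Lemma 3.7 and induction, all $\nu\le2L$ stages succeed with probability at least $0.95-2Le^{-L}\ge0.9$. Summing their costs gives part 1.

By Lemma 3.6, each cycle of Step 4 turns a residual norm $r$ into at most $\frac12e^{-L^{23}}r+Cu\kappa\|b\|$. The prescribed number of cycles therefore gives the required accuracy.

A cycle uses $N_\nu+1$ products. By (21), Lemma 3.1(1), Lemma 3.4 and (16) with $\sigma=0$,

$$N_\nu+1\le(1+CL^{-2})\,L^{23}\,\frac{k}{\ln(1/\rho)}.$$

This proves part 2.

Iteration (7) needs $O(1)$ long vectors, and no solver calls another. The matrix $\Omega$ is stored as $n$ signs and $kL^3$ indices. Since $V$ has at most $\nu mkL^3$ columns, part 3 follows. □

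**Remark 2** The errors in Theorem 3.1 may be arbitrary within their bounds. Exact CG restarted every $k$ steps has the bound $k\lceil\ln(1/\varepsilon)/\ln(1/\rho)\rceil$, and part 2 has the same leading term up to the factor $1+1/L$. Taking $\rho=\varepsilon\le1/2$ compares the algorithm with unrestarted CG, and the total cost is then $kL^{O(1)}$.

### 3.3 Analysis of Algorithm 2

We call the arithmetic *reproducible* if a product or vector operation gives the same result whenever it is repeated with the same input.

**Theorem 3.2** *There is an absolute constant $c$ with the following property. Let $A$ be symmetric with $\|A\|\le1$, let $\|b\|=1$ and $k<n$, and let the arithmetic be reproducible with $u\le(2n)^{-c}$.*

1. *Algorithm 2 uses $O(k^2\ln n)$ products. It stores $O(1)$ long vectors and $O(k^2\ln^2n)$ other numbers, apart from the temporary space of the small calculations.*
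2. *Its coefficients $\alpha_j,\beta_j$ are those of the exact Lanczos process for $(A',b)$, where $A'$ is symmetric and $\|A'-A\|\le(2n)^cu$.*
3. *If $\lambda_1>(2n)^cu$, its output satisfies $\|x-x'\|\le(2n)^cu\|x'\|$, where $x'$ is the $k$th exact CG iterate for $A'x=b$, started from zero.*

*Proof* Write $s\lesssim t$ for $s\le(2n)^Ct$. Assume inductively that each step up to $j$ starts with

$$\|W_{j-1}\|\le1,\qquad\beta_{j-1}\le4,\qquad\|Q_j^TQ_j-I\|\le1/100. \tag{24}$$

The exponents below depend only on (24), and so do not grow with $j$.

I. *The number of rows.* Put $H=Q_j[\mathcal I]^TQ_j[\mathcal I]$. The row $h^T$ chosen in Step 1 satisfies $|h^Ty|\ge0.9/\sqrt n$, so its index is new. Adding it multiplies $\det(I+nH)$ by

$$1+nh^T(I+nH)^{-1}h\ge1+\frac{n(h^Ty)^2}{1+ny^THy}\ge\frac32.$$

Appending a column to $Q_j$ does not decrease this determinant, which is at most $(1+2n)^k$. Hence $|\mathcal I|=O(k\ln n)$, and there are $O(k\ln n)$ replays. This gives part 1.

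II. *Orthogonality.* After the first correction in Step 4, $\|Q_j^Tr\|\lesssim u$, because $Q_j^TU_j=I$. The second correction thus has norm $\lesssim u$, and it leaves $\|Q_j^Tr\|\lesssim u(\|r\|+u)$. If $\beta_j>u$, then $\|Q_j^Tq_{j+1}\|\lesssim u$.

Count the second corrections among the local errors $E_j$. Then

$$AQ_j=Q_jT_j+\beta_jq_{j+1}e_j^T+F_j+E_j,\qquad\|E_j\|+\|Q_{j+1}^TQ_{j+1}-I\|\lesssim u, \tag{25}$$

where $q_{j+1}$ is omitted if $\beta_j=0$. Since $Q_j^TAQ_j$ is symmetric, the matrix $K_j=Q_j^TF_j-F_j^TQ_j$ satisfies $\|K_j\|\lesssim u$.

III. *The size of the corrections.* The symmetry of $W_{j-1}$ gives $Q_j^TD-D^TQ_j=K_j$. Multiplying (13) by $Q_j$ yields $F_j-W_jQ_j=\frac12U_jK_j$ before $W_j$ is rounded. Therefore

$$\|F_j-W_jQ_j\|\lesssim u. \tag{26}$$

The derivation of (26) does not use (26) for earlier steps. This is what rules out exponential growth.

By (26) for step $j-1$, the first $j-1$ columns of $D$ have norm $\lesssim u$. Its last column $d$ equals $U_jc$ up to rounding. For $l<j$,

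$$q_l^Td=(De_l)^Tq_j+(K_j)_{lj},$$

so $|c_l|\lesssim u$. Step 3 gives $|c_j|\lesssim u$. Hence $\|D\|\lesssim u$, and (13) gives $\|W_j-W_{j-1}\|\lesssim u$.

Summing over at most $n$ steps and using (26), we get $\|W_j\|+\|F_j\|\lesssim u$. Together with (25), this restores (24) when $c$ is large enough.

IV. *The nearby matrix.* Let $j$ be the last step. Orthonormalize $b,q_2,\dots,q_{j+1}$ exactly, obtaining vectors $\hat q_l$ with $\|\hat q_l-q_l\|\lesssim u$. Put

$$R=A\hat Q_j-\hat Q_jT_j-\beta_j\hat q_{j+1}e_j^T.$$

Then $\|R\|\lesssim u$, and $\hat Q_j^TR$ is symmetric. The matrix

$$A'=A-R\hat Q_j^T-\hat Q_jR^T+\hat Q_j(\hat Q_j^TR)\hat Q_j^T$$

is symmetric and satisfies $A'\hat Q_j=\hat Q_jT_j+\beta_j\hat q_{j+1}e_j^T$. This proves part 2.

The exact CG iterate is $x'=\hat Q_jT_j^{-1}e_1$, also in the case of early termination. Part 3 follows. □

## 4 Examples

We report no numerical experiments. Two families of spectra illustrate the bounds.

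**Outliers at both ends.** Suppose that, apart from $r$ large and $l$ small eigenvalues, the spectrum lies in an interval whose endpoints have ratio $\bar\kappa$. As in [22], place a root at each outlier of $A'$ and multiply by a Chebyshev polynomial. This verifies Assumption 1.1 with $\eta=1/(2\kappa)$, $\rho=1/2$ and

$$k=r+O\big((l+1)\sqrt{\bar\kappa}\,\ln(2\kappa)\big),$$

provided that $k<n$. Algorithm 1 matches this exact-arithmetic count up to logarithmic factors without storing any of the $r+l$ eigenvectors.

**The spectrum of Musco, Musco and Sidford.** By [3, Theorem 3], for $u\le1/(20\kappa^2)$ there is a set of $r=O(\ln\kappa\,\ln(1/u))$ eigenvalues on which Greenbaum's guarantee requires $\Omega(\kappa^{1/5})$ iterations. Complete it to dimension $n=\lceil\kappa\rceil$ by eigenvalues in $[1/\kappa,2/\kappa]$.

For large $\kappa$, Assumption 1.1 holds with $k=r+1$, $\rho=1/2$ and $\eta=1/(10\kappa)$. With $u=e^{-L^{24}}$ and $\varepsilon=1/\kappa$, Algorithm 1 uses $(\ln\kappa)^{O(1)}$ products. Greenbaum's guarantee for ordinary CG at the same precision remains a power of $\kappa$.

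## 5 Conclusions

On convex quadratics, the delay caused by loss of orthogonality can be removed without storing a basis. With polylogarithmic precision, Algorithm 1 attains the perturbation-robust rate of exact CG up to a factor $1+1/L$, at an additive cost nearly linear in $k$. In reproducible arithmetic, Algorithm 2 has the backward stability of full reorthogonalization, up to a power of $n$, at a nearly quadratic cost. Each keeps a constant number of long vectors and about $k^2$ other numbers, so the saving is greatest when $k\ll n$.

It remains open whether one algorithm can combine the product count of the first with the precision of the second. We make no claim for nonquadratic objectives.
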